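\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amsfonts,amssymb}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\Sfam}{\mathcal S}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\rmin}{\rho_{\min}}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{The capacity of unweighted sampling from point clouds:\\
sharp rates and the price of adaptivity}
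\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the plain average over $n$ out of $N$ independent
points on an $m$-dimensional manifold can reproduce the average over all $N$
points. Put $H=\log\binom Nn$, and ask for accuracy $e^{-a_j}$ on the $j$th
Laplace eigenfunction, with $a_j$ nonincreasing, for up to
$n/\mathrm{polylog}(N)$ eigenfunctions. For uniformly distributed data, a
suitable subset exists with high probability if $\sum_ja_j\le(1-\eps)H$, and none
exists if $\sum_ja_j\ge(1+\eps)H$. For a general density $\rho$ there is a second
sharp budget: the eigenfunctions of index much larger than $H^{m/(m+1)}$ can
receive only $(\min\rho)H$ in total. We deduce the optimal error, including the
constant in the exponent, for approximate designs, for the heat kernel and for
Gevrey-type classes. There is a transition at analytic regularity. Above it the
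density has no effect, and below it the sparsest region of the data sets the
rate. We also determine the exact price of adapting to several degrees of
regularity with one subset.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
A minibatch, an unweighted coreset and the treatment arm of an experiment serve
the same purpose: the plain average over a subset should stand in for the average
over the dataset. Given points $x_1,\dots,x_N$ and a set
$S\subset\{1,\dots,N\}$ of size $n$, the error on an observable $f$ is
\begin{equation}\label{eq:error}
 e_S(f):=\frac1n\sum_{i\in S}f(x_i)-\frac1N\sum_{i=1}^Nf(x_i).
\end{equation}
A uniformly random $S$ gives errors of order $n^{-1/2}$. How small can the error
be made by choosing $S$ well, and how does the answer depend on the regularity of
$f$ and on the geometry of the data?

Determinantal point processes (DPPs) improve on the exponent $1/2$
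\cite{BH,TGBG,TGG}. For data on an $m$-dimensional manifold, Gupta, Tran and
Ghosh \cite{GTG} use spectral wavelets and heat kernels to reach the root mean
square error $n^{-1/2-s/m}$ for every H\"older exponent $s\le1$ at once. Their
estimators are weighted, and they point out that the plain average over their
sample may be biased. For plain averages, kernel thinning \cite{DM}, Haar
thinning \cite{EJJ} and kernelized Gram--Schmidt designs \cite{Cyt} give errors
of order $1/n$ up to logarithms. By contrast, the first $k$ Laplace
eigenfunctions can be integrated exactly with $O(k)$ nodes if the weights are
free (see \cite{NSU} for random nodes), or if the weights are equal but the nodes
can be placed anywhere \cite{BRV,GG}. A subset of a given cloud has neither
freedom. All it has is a choice among $\binom Nn$ possibilities.

The value of such a choice is understood for unstructured vectors. The best
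signed sum of $N$ random numbers has size $2^{-N+o(N)}$ \cite{KKLO}, and that of
$N$ standard Gaussian vectors in $\R^k$ has sup norm of order $\sqrt N2^{-N/k}$.
This was shown by Costello \cite{Cos} for fixed $k$ and by Turner, Meka and
Rigollet \cite{TMR} for $k=o(N)$. Kallus \cite{Kal} drew attention to such rates
in experimental design for finite-dimensional classes of observables. These
results do not cover nonparametric classes. There the number of constraints grows
like a power of $N$, while each feature vector lies on a surface of fixed
dimension $m$, and the constraints interact through the geometry.

In this work we find the sharp threshold for the eigenfunctions of an arbitrary
closed manifold (Theorem~\ref{thm:main}). It yields the optimal error over all
unweighted samplers, determinantal or not, for a scale of smoothness classes
(Theorem~\ref{thm:kernel}). For example, take $N$ points from any positive
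Lipschitz density on the unit two-sphere. The best half of them has maximum mean
discrepancy
\begin{equation}\label{eq:sphere}
 \exp\Bigl(-(1+o(1))\sqrt{sN\log2}\Bigr)
\end{equation}
from the whole cloud, for the heat kernel at time $s$. We also obtain the exact
trade-off between different smoothness classes (Theorem~\ref{thm:adapt}). We are
not aware of earlier results that identify even the power of $N$ in
\eqref{eq:sphere}. The proofs are in Appendices~\ref{app:main}
and~\ref{app:appl}.

\section{The capacity of a point cloud}\label{sec:capacity}
Let $(\M,g)$ be a smooth, connected, closed Riemannian manifold of dimension
$m\ge1$, isometrically embedded in $\R^d$. Write $d_\M$ for the geodesic distance
and $\mu:=\vol_g/\vol_g(\M)$. The point cloud $\X=(x_1,\dots,x_N)$ is given by
\begin{equation}\label{eq:model}
 x_1,\dots,x_N\stackrel{\mathrm{i.i.d.}}{\sim}\nu=\rho\mu,
 \qquad \rho\text{ Lipschitz},\qquad \rmin:=\min_\M\rho>0.
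\end{equation}
Thus $\rmin\le1$, with equality only for uniform data. Fix a real orthonormal
basis $\phi_0=1,\phi_1,\dots$ of $L^2(\mu)$ with
$-\Delta\phi_j=\lambda_j\phi_j$ and $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$,
and put $E_k:=\operatorname{span}\{\phi_1,\dots,\phi_k\}$. The sample size is any
sequence $n=n(N)\le N/2$, and we set
\begin{equation}\label{eq:H}
 H:=\log\binom Nn,\qquad k_*:=H^{m/(m+1)}.
\end{equation}

\begin{remark}[Conventions]
The manifold and the density are fixed, and limits are taken as $N\to\infty$.
``With high probability'' means with probability tending to one. Constants
$c,C>0$ may change from line to line and may depend on $\M$, $\rho$ and on
parameters declared to be fixed, but not on $N$.
\end{remark}

\subsection{Accuracy profiles and the main theorem}

\begin{definition}
A \emph{profile} is a deterministic sequence $a_1\ge\dots\ge a_k\ge0$, which may
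depend on $N$, of length
\begin{equation}\label{eq:range}
 1\le k\le n/(\log N)^{4m+12}.
\end{equation}
A set $S$ of size $n$ \emph{meets} the profile if $|e_S(\phi_j)|\le e^{-a_j}$ for
$1\le j\le k$. We write
\[
 A(l):=\sum_{l<j\le k}a_j .
\]
\end{definition}

Thus $A(0)$ is the total accuracy requested, in natural units, and $A(l)$ is the
part requested beyond the $l$th eigenfunction.

\begin{theorem}[Capacity of unweighted sampling]\label{thm:main}
Assume \eqref{eq:model}, fix $\eps_0>0$, and let $(a_j)$ be a profile.
\begin{enumerate}
\item[(a)] With high probability some set of size $n$ meets the profile if
\[
 A(0)\le(1-\eps_0)H\quad\text{and}\quad A(l)\le(\rmin-\eps_0)H
 \ \text{ for some sequence $l$ with }l/k_*\to0.
\]
\item[(b)] With high probability no set of size $n$ meets the profile if
\[
 A(0)\ge(1+\eps_0)H\quad\text{or}\quad A(l)\ge(\rmin+\eps_0)H
 \ \text{ for some sequence $l$ with }l/k_*\to\infty.
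\]
\end{enumerate}
In particular, for uniform data the threshold is $\sum_ja_j=\log\binom Nn$.
\end{theorem}

\subsection{The two budgets}
The first budget counts subsets. The second comes from localization.
Eigenfunctions of index about $j$ have linear combinations that are as small as
$\exp(-cj^{1/m})$ outside a given ball, while the first budget allows accuracy at
most $\exp(-H/j)$ at that index. For $j\gg k_*$ the leakage is negligible, so each
ball must pay for its share of the constraints with its own points. For
$j\ll k_*$, unique continuation lets distant points contribute.

The main task is to show that there is no further obstruction. A direct second
moment computation loses factors exponential in $k$. We avoid this in three
steps.
\begin{enumerate}
\item A small reserve of points can approximate any prescribed target to a coarse
precision. We build a continuous solution one binary digit at a time from
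stratified samples, and find a copy inside the cloud using the theorem of
Frankston, Kahn, Narayanan and Park \cite{FKNP}.
\item The values attainable by the reserve form a perturbed lattice in $\R^k$.
The positions of two subset sums relative to this lattice are almost independent,
provided that the two subsets differ throughout the manifold.
\item If the subsets agree on a region, independence fails in some directions.
The local Weyl law bounds their number, and propagation of smallness \cite{LM}
shows that the directions of low frequency cost almost nothing.
\end{enumerate}
Covering a range of targets by random subset sums is an idea of Lueker
\cite{Lue}, and moving stratified points to correct a quadrature error is
familiar from \cite{BRV}. The count of localized functions in part (b) follows
the trace argument of Landau \cite{Lan}.

\section{Applications to quadrature}\label{sec:appl}

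\subsection{Approximate designs inside a point cloud}
The best accuracy on the first $k$ eigenfunctions is
\[
 D_k:=\min_{|S|=n}\ \sup\{|e_S(f)|:f\in E_k,\ \|f\|_{L^2(\mu)}\le1\}.
\]

\begin{corollary}\label{cor:design}
Assume \eqref{eq:model} and \eqref{eq:range}. Then, in probability,
\[
 \frac kH\log\frac1{D_k}\longrightarrow
 \begin{cases}
 1&\text{if }k/k_*\to0\text{ or }\rho\equiv1,\\
 \rmin&\text{if }k/k_*\to\infty.
 \end{cases}
\]
\end{corollary}

For $n=N/2$, the first case gives $D_k=2^{-(1+o(1))N/k}$, the exponent found in
\cite{TMR} for independent Gaussian entries. For every nonuniform density, the
Gaussian prediction fails once $k\gg N^{m/(m+1)}$.

\subsection{Sharp rates for smooth observables}
For fixed $\beta,t>0$, define
\[
 \|f\|_{\beta,t}^2:=\sum_{j\ge0}e^{2t\lambda_j^{\beta/2}}
 \langle f,\phi_j\rangle_{L^2(\mu)}^2,
 \qquad
 D_{\beta,t}(S):=\sup_{\|f\|_{\beta,t}\le1}|e_S(f)|.
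\]
For $\beta=2$, this is the maximum mean discrepancy of the heat kernel at time
$2t$. On a real-analytic manifold, $\beta=1$ corresponds to analytic functions
and $\beta<1$ to Gevrey classes. Let $c_\M:=(2\pi)^{-m}v_m\vol_g(\M)$ be the
Weyl constant, where $v_m$ is the volume of the Euclidean unit ball, and put
\begin{equation}\label{eq:tau}
 \tau_{\beta,t}(\alpha):=t^{m/(m+\beta)}
 \left(\frac{m+\beta}{\beta}\cdot\frac{\alpha H}{c_\M}\right)^{\beta/(m+\beta)}.
\end{equation}

\begin{theorem}[Optimal unweighted quadrature]\label{thm:kernel}
Assume \eqref{eq:model}, and let $N^{c_0}\le n\le N/2$ for a fixed $c_0>0$. Let
$\alpha_*=1$ if $\beta>1$ or $\rho\equiv1$, and let $\alpha_*=\rmin$ if
$\beta<1$. Then
\[
 \min_{|S|=n}D_{\beta,t}(S)=\exp\bigl(-(1+o(1))\,\tau_{\beta,t}(\alpha_*)\bigr),
\]
where $o(1)$ tends to zero in probability. The same formula holds for the minimax
root mean square error
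$\inf\sup_{\|f\|_{\beta,t}\le1}\E[e_S(f)^2\mid\X]^{1/2}$, the infimum being over
all conditional laws of a random set $S$ of size $n$.
\end{theorem}

On the unit two-sphere $c_\M=1$, which gives \eqref{eq:sphere}.

\begin{remark}[The cost of equal weights]
By Carath\'eodory's theorem, some $n$ points of the cloud with nonnegative weights
reproduce the empirical averages of $\phi_0,\dots,\phi_{n-1}$ exactly. Their
worst-case error is at most $\exp(-cn^{\beta/m})$. With equal weights, the optimal
exponent is only of order $(n\log(N/n))^{\beta/(m+\beta)}$.
\end{remark}

\begin{remark}[Unbiased halving]
If $n=N/2$, then $e_{S^c}=-e_S$. Choosing between an optimal set and its
complement with a fair coin gives a conditionally unbiased estimator with the
optimal error.
\end{remark}

\subsection{The price of adaptivity}
One subset can attain the optimal order of the exponent for several values of
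$\beta$, but the classes must share the budgets.

\begin{theorem}[Simultaneous accuracy]\label{thm:adapt}
Assume \eqref{eq:model} and $N^{c_0}\le n\le N/2$. Fix distinct positive numbers
$\beta_1,\dots,\beta_r$, none equal to $1$ unless $\rho\equiv1$, and fix
$t_i,\alpha_i>0$. If
\begin{equation}\label{eq:region}
 \sum_{i=1}^r\alpha_i<1\qquad\text{and}\qquad
 \sum_{i:\,\beta_i<1}\alpha_i<\rmin,
\end{equation}
then with high probability there is a set $S$ of size $n$ such that
\[
 D_{\beta_i,t_i}(S)\le\exp(-\tau_{\beta_i,t_i}(\alpha_i))
 \qquad\text{for all }1\le i\le r.
\]
If either inequality in \eqref{eq:region} is strictly reversed, then with high
probability there is no such set.
\end{theorem}

For uniform data, no subset attains the optimal constants for two different
values of $\beta$. For nonuniform data, a subset can be nearly optimal for a class
with $\beta<1$ and still spend the surplus $(1-\rmin)H$ of the denser regions on
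the heat kernel.

\section{Computational costs and limitations}
Our results describe what a sampler can achieve, and we do not give an efficient
algorithm. The minimizer of $D_{\beta,t}$ can be found from the kernel matrix of
the cloud by exhaustive search, without knowledge of $\rho$. Already for $k=1$
and $n=N/2$ this is a number partitioning problem, for which known polynomial-time
methods are far from the optimum; see \cite{TMR}.

Two cases are left open. For nonuniform data we do not determine the constant in
the critical window $k\asymp k_*$, which corresponds to $\beta=1$.
Theorem~\ref{thm:main} places it between $\rmin$ and $1$. We also do not treat
profiles longer than \eqref{eq:range}; the power of the logarithm there has not
been optimized.

\section*{AI statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Proofs from Section \ref{sec:capacity}}\label{app:main}
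In this appendix $N$ is large, \eqref{eq:range} holds, and
\[
 L:=\log N,\qquad K:=e^{L^3},\qquad p:=n/N,\qquad \Lambda:=k^{1/m}.
\]
We write $[l]=\{1,\dots,l\}$, denote the $L^q(\mu)$ norm by $\|\cdot\|_q$, and put
$a_j=0$ for $j>k$. With $\mathsf h(p):=-p\log p-(1-p)\log(1-p)$, Stirling's
formula gives $H=N\mathsf h(p)+O(L)\asymp n\log(N/n)$. Hence
\begin{equation}\label{eq:negligible}
 H/k\ge cL^{4m+12},\qquad K^{Ck}=e^{o(H)}.
\end{equation}

\subsection{Spectral estimates}
We use the Weyl laws in the following form. As $l\to\infty$, uniformly in
$x\in\M$,
\begin{equation}\label{eq:weyl}
 c_\M\lambda_l^{m/2}\sim l,\qquad
 \sum_{j=1}^l\phi_j(x)^2\sim l,\qquad
 \sum_{j=1}^l\frac{|\nabla\phi_j(x)|^2}{\lambda_j}\sim l.
\end{equation}
The first two are in \cite{Hor}. The third follows by partial summation from the
uniform asymptotic
$\sum_{\lambda_j\le\lambda}|\nabla\phi_j(x)|^2\sim\frac m{m+2}c_\M\lambda^{m/2+1}$
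of \cite{Xu}.

\begin{lemma}\label{lem:bernstein}
For $f\in E_k$, put
$f^\star(x):=\sup_{B(x,2/\Lambda)}(|\nabla f|+\Lambda^{-1}|\nabla^2f|)$. Then, for
$q\in\{1,2\}$,
\[
 \|f^\star\|_q\le C\|\nabla f\|_q,\qquad
 \|\nabla f\|_q\le C\Lambda\|f\|_q,\qquad
 \|f\|_{C^2}\le Ck^3\|f\|_1 .
\]
\end{lemma}

\begin{proof}
Fix $\psi\in C_c^\infty([0,\infty))$ equal to $1$ on
$[0,\sup_l\lambda_l/l^{2/m}]$. The kernel $W$ of $\psi(-\Delta/\Lambda^2)$
reproduces $E_k$ and the constants. By \cite[Lemma 4.1 and Remark 4.2]{GM},
\[
 |\nabla_x^iW(x,y)|\le C\Lambda^i\,w(x,y)\quad(i=0,1,2),\qquad
 w(x,y):=\Lambda^m(1+\Lambda d_\M(x,y))^{-m-3}.
\]
Since $\int w(x,y)\dd\mu(y)\le C$, the last two assertions follow. Applying $W$ to
$f-f(x)$ and using H\"older's inequality gives
\[
 f^\star(x)^q\le C\Lambda^q\int w(x,y)|f(y)-f(x)|^q\dd\mu(y).
\]
In geodesic polar coordinates, the invariance of the Liouville measure under the
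geodesic flow gives
$\iint_{d_\M(x,y)\le R}|f(x)-f(y)|^q\dd\mu\dd\mu\le CR^{m+q}\|\nabla f\|_q^q$.
Summing over $R=2^i/\Lambda$, $i\ge0$, proves the first assertion.
\end{proof}

\begin{lemma}\label{lem:partition}
Let $\sigma$ be a probability measure with $c\mu\le\sigma\le C\mu$. For every
$b\ge1$, there is a partition of $\M$ into $b$ sets of $\sigma$-measure $1/b$ and
diameter at most $C'b^{-1/m}$, where $C'$ depends only on $c$, $C$ and $\M$.
\end{lemma}

\begin{proof}
Take the Voronoi cells of a maximal $b^{-1/m}$-separated set. Join two centers if
their distance is at most $3b^{-1/m}$. This graph is connected and has bounded
degree, so a walk around a spanning tree visits every center at least once and a
bounded number of times. Split each cell into pieces of equal mass, one per visit.
Each piece has mass at least $c'/b$. Line up the pieces in the order of the walk
and, splitting them further, form $b$ consecutive groups of mass $1/b$. Each group
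meets a bounded number of consecutive pieces.
\end{proof}

Fix such a partition for $\sigma=\mu$ and $b:=\lceil kL^{4m}\rceil$, and call its
members $Q$ the \emph{cells}. Their diameters are at most $h:=C/(\Lambda L^4)$,
and $n/b\ge cL^{12}$. For $x,x'$ in one cell, $|\nabla f(x)|$ and
$|\nabla f(x')|$ differ by at most $h\Lambda f^\star(x)$. By
Lemma~\ref{lem:bernstein}, for every $f\in E_k$ and every choice of points
$x_Q\in Q$,
\begin{equation}\label{eq:MZ}
 \frac1b\sum_Q|\nabla f(x_Q)|^2\ge(1-CL^{-4})\|\nabla f\|_2^2,
 \qquad\text{and so}\qquad
 \sum_Q|\nabla f(x_Q)|^2\ge\|f\|_2^2 .
\end{equation}

The next two lemmas describe how well functions of bounded frequency can be
localized.

\begin{lemma}\label{lem:smallness}
For each $\gamma>0$ there is $C_\gamma$ such that, for all $l\ge1$ and all
$f\in E_l$ with $\|f\|_2=1$,
\[
 \nu\{x:|\nabla f(x)|\le\exp(-C_\gamma l^{1/m})\}\le\gamma .
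\]
\end{lemma}

\begin{proof}
We use the following case of \cite[Theorem 5.1]{LM}. Let
$\operatorname{div}(\mathsf A\nabla U)=0$ in a bounded domain
$\Omega\subset\R^{m+1}$, with $\mathsf A$ symmetric, Lipschitz and uniformly
elliptic. Let $E,E'\subset\Omega$ have distance at least $c$ from
$\partial\Omega$, and let $E$ have $m$-dimensional Hausdorff content at least $c$.
Then
\[
 \sup_{E'}|\nabla U|\le C\bigl(\sup_E|\nabla U|\bigr)^\vartheta
 \bigl(\sup_\Omega|\nabla U|\bigr)^{1-\vartheta},
\]
where $C$ and $\vartheta\in(0,1)$ depend only on $\mathsf A$, $\Omega$ and $c$.

We lift $f=\sum c_j\phi_j$ to a harmonic function, in the manner of \cite{BM}. On
$\M\times(-1,1)$, put $U(x,t):=\sum c_j\cosh(t\sqrt{\lambda_j})\phi_j(x)$. Then
$|\nabla U|\le\exp(Cl^{1/m})$ and $|\nabla U(x,0)|=|\nabla f(x)|$. Suppose that
$|\nabla f|\le\tau\le1$ on a set of $\nu$-measure $\gamma$. Cover $\M$ by finitely
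many coordinate balls. One of them contains a fixed proportion of this set. Apply
the inequality there, with $E$ and $E'$ in the slice $t=0$, and then along chains
of overlapping balls. We obtain
\[
 \sqrt{\lambda_1}\le\sup_\M|\nabla f|\le\exp(Cl^{1/m})\,\tau^{\vartheta'},
\]
with $C$ and $\vartheta'>0$ independent of $l$ and $f$. This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:concentrated}
Fix a small open geodesic ball $U$ and $0<\eps<1/2$. There are a compact set
$U'\subset U$ and $c>0$ with the following property. For large $l$ and
$l':=\lceil(1+\eps)l\rceil$, the span of $\{\phi_j:l<j\le l'\}$ contains at least
$(1-\eps)\mu(U)(l'-l)$ orthonormal functions $f$ satisfying
\[
 |f|+|\nabla f|\le\exp(-cl^{1/m})\qquad\text{outside }U'.
\]
\end{lemma}

\begin{proof}
Take concentric balls $U_0\Subset U_1\Subset U_2\Subset U$ with
$\mu(U_0)\ge(1-\eps/2)\mu(U)$, and let $U'=\overline{U_2}$. Put $R=l^{1/m}$ and
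$\omega_j=\sqrt{\lambda_j}$. For a small fixed $\gamma>0$, let
$I=[\omega_l+\gamma R,\omega_{l'}-\gamma R]$, and let $\chi$ be the convolution of
$\one_{I\cup(-I)}$ with the centered Gaussian density of variance $R$. Then
$0\le\chi\le1$ and
\[
 \chi(\omega_j)\le e^{-cR}\quad(j\notin(l,l']),\qquad
 |\widehat\chi(t)|\le CRe^{-Rt^2/2}.
\]
Let $\Pi$ be the projection onto the span in the statement, and put
$T:=\Pi\,\chi(\sqrt{-\Delta})\,\one_{U_0}$. Omitting $\Pi$ changes $T$ by at most
$e^{-cR}$ in norm. We have
$\chi(\sqrt{-\Delta})=\frac1{2\pi}\int\widehat\chi(t)\cos(t\sqrt{-\Delta})\dd t$,
and waves travel at unit speed \cite{CGT}. Therefore
$\|\one_{U_1^c}T\|\le e^{-cR}$.

The function $\chi$ tends to $1$ uniformly on
$[\omega_l+2\gamma R,\omega_{l'}-2\gamma R]$. By \eqref{eq:weyl}, if $\gamma$ is
small enough,
\[
 \|T\|_{\mathrm{HS}}^2=\sum_{l<j\le l'}\chi(\omega_j)^2\int_{U_0}\phi_j^2\dd\mu
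 \ge\mu(U_0)(l'-l-C\gamma l)\ge(1-\eps)\mu(U)(l'-l)+1 .
\]
Since $T$ has norm at most $1$ and rank at most $l$, at least
$\|T\|_{\mathrm{HS}}^2-1$ of its singular values exceed $1/l$. The corresponding
left singular functions $f$ are orthonormal and satisfy
$\|f\|_{L^2(U_1^c)}\le le^{-cR}$ and $\|f\|_{C^2}\le Cl^3$. For $x\notin U'$ and
small $r$, Taylor's formula gives
\[
 |f(x)|+r|\nabla f(x)|\le Cr^{-m/2}\|f\|_{L^2(U_1^c)}+Cr^2\|f\|_{C^2}.
\]
Take $r=e^{-c'R}$ with $c'>0$ small.
\end{proof}

\subsection{Random perturbations and small-ball estimates}
Regard gradients on $\M$ as vectors in $\R^d$. For $u\in\R^d$ with $|u|\le1$, let
$\Theta_u$ be the time-one flow of the vector field obtained by projecting $u$
onto the tangent spaces. This diffeomorphism moves points by at most $|u|$, has
Jacobian $1+O(|u|)$, and satisfies
\begin{equation}\label{eq:taylor}
 |f(\Theta_ux)-f(x)-\langle u,\nabla f(x)\rangle|
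 \le C|u|^2\sup_{B(x,|u|)}(|\nabla f|+|\nabla^2f|).
\end{equation}

A \emph{perturbation of size $\xi$} replaces $x_i^0\sim\nu$ by
$x_i=\Theta_{u_i}x_i^0$, where the $u_i$ are independent and uniform on
$[-\xi,\xi]^d$. Since $\rho$ is positive and Lipschitz, the law of $x_i$ has
density $1+O(\xi)$ with respect to $\nu$. We always take $\xi\le K^{-20}$, so the
law of the cloud changes by $o(1)$ in total variation. It therefore suffices to
prove Theorem~\ref{thm:main} for a perturbed cloud.

With the $x_i^0$ fixed, we shall consider maps of the form
$F(u)=y+(\sum_i\gamma_if_j(x_i))_j$, where $y$ is constant, $|\gamma_i|\le1$, and
the $f_j\in E_k$ are orthonormal. Their first two derivatives are bounded by
$N^C$. For $f=\sum_jc_jf_j$,
\begin{equation}\label{eq:DF}
 |c^\top DF(0)|^2=\sum_i\gamma_i^2|\nabla f(x_i^0)|^2,\qquad
 |c^\top DF(u)|^2\ge\frac14\sum_i\gamma_i^2|\nabla f(x_i)|^2 .
\end{equation}
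For a matrix $M$, let $M_I$ consist of the rows indexed by $I$, and put
$s(M):=\min_{|c|=1}|c^\top M|$. We set $s(M)=1$ if $M$ has no rows. The next lemma
is a version of the classical maximal volume argument.

\begin{lemma}\label{lem:extend}
Let $P\ge3$ and $\sigma,\sigma'\in(0,1]$. Suppose that $M$ has at most $P$ rows,
norm at most $P$, and at least $l$ singular values that are at least $\sigma'$. If
$|I|\le l$ and $s(M_I)\ge\sigma$, then there is $I'\supset I$ with $|I'|=l$ and
$s(M_{I'})\ge\sigma\sigma'P^{-3}$.
\end{lemma}

\begin{proof}
There is a subspace $V\subset\ker M_I$ of dimension $l-|I|$ on which
$|Mx|\ge\sigma'|x|$. Let $M'$ be the matrix of $M|_V$ in an orthonormal basis.
Choose a set $I''$ of $l-|I|$ rows maximizing $|\det M'_{I''}|$. It is disjoint
from $I$. By Cramer's rule, $M'=BM'_{I''}$ with $|B_{ij}|\le1$, so
$s(M'_{I''})\ge\sigma'/P$. Put $I'=I\cup I''$, and suppose that
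$|c^\top M_{I'}|\le1$. Restricting to $V$ gives $|c_{I''}|\le P/\sigma'$, and then
$|c_I|\le(1+P|c_{I''}|)/\sigma$. Hence $|c|\le3P^2/(\sigma\sigma')$.
\end{proof}

A \emph{$\delta$-cube} in $\R^r$ is a translate of $[0,\delta)^r$ by a point of
$\delta\Z^r$. The point of part (ii) below is that there is no loss exponential in
$|J|$.

\begin{lemma}\label{lem:smallball}
Let $q,r\le K$, $K^{-60}\le\xi\le K^{-20}$ and $\delta=K^{-20}\xi$. Let
$F:[-\xi,\xi]^q\to\R^r$ have a $K$-Lipschitz derivative with $\|DF\|\le K$, and
let $u$ be uniform on $[-\xi,\xi]^q$. Suppose that $J\subset[r]$ and
$s(DF_J(0))\ge1/K$.
\begin{enumerate}
\item[(i)] The law of $F_J(u)$ is at most $1+1/K$ times a mixture of uniform laws
on $\delta$-cubes that meet the range of $F_J$. In particular, its density is at
most $2\delta^{-|J|}$.
\item[(ii)] Let $\T\subset\R^r$ consist of one axis-parallel box with sides
$\eta_1,\dots,\eta_r\le\delta$ in each $\delta$-cube. Let
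$J_0\subset[r]\setminus J$ and $K_0\ge K$. Then, with an absolute constant $C$,
\[
 \P\Bigl(F(u)\in\T,\ s(DF_{J\cup J_0}(u))\ge\frac1{K_0}\Bigr)
 \le\Bigl(1+\frac1K\Bigr)K^{C(r-|J|)}K_0^{C|J_0|}
 \prod_{j\in J\cup J_0}\frac{\eta_j}\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $J_0=\emptyset$ and $K_0=K$ in what follows. Apply
Lemma~\ref{lem:extend} to the transpose of $DF_J(0)$. It gives a block $u'$ of
$|J|$ variables such that $D_0:=\partial_{u'}F_J(0)$ has $s(D_0)\ge K^{-4}$.
Throughout the domain, $\|\partial_{u'}F_J-D_0\|\le K^{-18}$.

Let $v$ be any block of $|J_0|$ further variables. Divide its range into cubes of
side $\ell\in[K_0^{-100}/2,K_0^{-100}]$. Condition on the cube $V$ containing $v$
and on all variables other than $(u',v)$. Write $y=F_J(u',v)$. For fixed $v$, the
map $u'\mapsto y$ shrinks distances by a factor of at most $2K^4$, and its
Jacobian has modulus at least $(1-K^{-13})|\det D_0|$. In particular,
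\begin{equation}\label{eq:bilip}
 |(u',v)-(\tilde u',\tilde v)|\le2K^4|y-\tilde y|+K^6\ell .
\end{equation}
Fix $v_0\in V$. Then $|y-F_J(0,v_0)-D_0u'|\le K^{-17}\xi$. So the union
$\mathcal U$ of the $\delta$-cubes that meet the range of $y$ lies in a translate
of $D_0[-\xi',\xi']^{|J|}$, where $\xi'=(1+2K^{-13})\xi$. Comparing volumes, we
find that
\begin{equation}\label{eq:dominate}
 \operatorname{Law}(y,v)\le(1+1/K)\,
 \operatorname{Unif}(\mathcal U)\otimes\operatorname{Unif}(V).
\end{equation}
This proves (i).

For (ii), we first bound the probability that $F\in\T$ and
\begin{equation}\label{eq:pivot}
 s(\partial_{(u',v)}F_{J\cup J_0})\ge K_0^{-9}.
\end{equation}
Fix a $\delta$-cube of $\mathcal U$. By \eqref{eq:bilip}, the values of $F$ for
which $y$ lies in it form a set of diameter at most $K^6\delta$. They meet at most
$K^{7(r-|J|)}$ of the $\delta$-cubes of $\R^r$. Let $T$ be the box in one of these.
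Its projection $T_J$ occupies a fraction $\prod_{j\in J}\eta_j/\delta$ of the fixed
cube. Now fix $y\in T_J$. By \eqref{eq:bilip}, the fibre $\{(u',v):F_J=y\}$ has
diameter at most $K^6\ell$, so $DF$ varies by at most $K_0^{-93}$ on its convex
hull. If \eqref{eq:pivot} holds at some point of the fibre, then on the whole
fibre $v$ is a $2K_0^9$-Lipschitz function of $F_{J_0}$. The values of $v$ with
$F_{J_0}\in T_{J_0}$ then occupy a fraction at most
$(2K_0^9/\ell)^{|J_0|}\prod_{j\in J_0}\eta_j$ of $V$. By \eqref{eq:dominate}, we
obtain a bound of the required form.

Finally, suppose that $s(DF_{J\cup J_0}(u))\ge1/K_0$. Apply
Lemma~\ref{lem:extend} to the transpose of this matrix, starting from the
variables $u'$. It shows that \eqref{eq:pivot} holds for some block $v$. There are
at most $K^{|J_0|}$ such blocks, and a union bound completes the proof.
\end{proof}

\subsection{Coarse approximation of a prescribed target}
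Put $\Psi(x):=(\phi_j(x)-\int\phi_j\dd\nu)_{j\le k}$. We identify $w\in\R^k$ with
the functional on $E_k$ given by $w(\phi_j)=w_j$, and define
\[
 \|w\|_\sharp:=\sup_{0\ne f\in E_k}\frac{|w(f)|}{\|f\|_1},\qquad
 \|w\|_\flat:=\sup_{0\ne f\in E_k}\frac{|w(f)|}{\|\nabla f\|_1}.
\]
By Lemma~\ref{lem:bernstein} and the Poincar\'e inequality, both norms agree with
the Euclidean norm up to a factor $N^C$. Set
\[
 N_1:=\lceil N/L\rceil,\qquad n_1:=\lfloor n/L^3\rfloor .
\]

We use \cite[Theorem 1.6]{FKNP} in the following form. There is an absolute
constant $C_{\mathrm F}$ with this property. Let $Y$ be a random $r$-element subset
of a finite set $\Omega$ such that $\P(I\subset Y)\le\pi^{|I|}$ for every
$I\subset\Omega$. Then a uniformly random subset of $\Omega$ of any given size at
least $C_{\mathrm F}\pi|\Omega|\log r$ contains a possible value of $Y$, with
probability tending to one as $r\to\infty$.

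\begin{proposition}\label{prop:reserve}
Fix $C_0$, and let $w\in\R^k$ be deterministic with $\|w\|_\sharp\le C_0n/L^4$.
With probability $1-o(1)$, uniformly in $w$, a sample of $N_1$ independent points
from $\nu$ contains $n_1$ points over which the sum of $\Psi$ is within
$e^{-L^4/2}$ of $w$.
\end{proposition}

\begin{proof}
By the Hahn--Banach theorem, $w(f)=\int fg\dd\mu$ on $E_k$ for some $g$ with
$\|g\|_\infty=o(n_1)$. Since functions in $E_k$ have mean zero, we may assume that
$\int g\dd\mu=0$. Then $\sigma:=(\rho+g/n_1)\mu$ is a probability measure with
$c\mu\le\sigma\le C\mu$. We seek points $y_1,\dots,y_{n_1}$ for which the
functional
\[
 e(f):=\sum_if(y_i)-n_1\int f\dd\sigma
\]
is small. As a vector, $e=\sum_i\Psi(y_i)-w$.

\emph{Stratified layers.}
Divide the $n_1$ indices into $T:=\lceil L^4\rceil$ layers of sizes
$b_t\asymp n/L^7$. For each layer, take a partition from
Lemma~\ref{lem:partition} into $b_t$ sets, and draw one point from $\sigma$
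conditioned on each set. All points are independent. The sets have diameter at most
$h_1:=C(L^7/n)^{1/m}$, and \eqref{eq:range} gives $Th_1\Lambda\to0$. Compare each
point with the average over its set and use Lemma~\ref{lem:bernstein}. For every
outcome we get $\|e\|_\flat\le Cn_1h_1=:\eta$, and for every layer $t$ and every
$f\in E_k$,
\begin{align}
 \sum_{i\in\text{layer }t}|\nabla f(y_i)|&\ge cb_t\|\nabla f\|_1,
 \label{eq:layer-lower}\\
 \sum_{i\in\text{layer }t}\ \sup_{B(y_i,1/\Lambda)}
 (|\nabla f|+\Lambda^{-1}|\nabla^2f|)&\le Cb_t\|\nabla f\|_1.
 \label{eq:layer-upper}
\end{align}

\emph{One binary digit per layer.}
Suppose that the layers before $t$ have been moved so that
$\|e\|_\flat\le2^{1-t}\eta$. By \eqref{eq:layer-lower} and the Hahn--Banach
theorem, there are $v_i\in\R^d$ with
\[
 \sum_{i\in\text{layer }t}\langle v_i,\nabla f(y_i)\rangle=-e(f)\quad(f\in E_k),
 \qquad |v_i|\le R_t:=\frac{2^{1-t}\eta}{cb_t}.
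\]
Here $R_t\le CTh_1=o(1/\Lambda)$. Let $\mathcal N_t$ be a deterministic
$\gamma R_t$-net of the ball of radius $R_t$, with at most $(3/\gamma)^d$ points.
Round $v_i$ to $u_i\in\mathcal N_t$, and replace $y_i$ by $\Theta_{u_i}y_i$. By
\eqref{eq:taylor} and \eqref{eq:layer-upper}, the new error satisfies
\[
 \|e\|_\flat\le C(\gamma+R_t\Lambda)R_tb_t\le2^{-t}\eta,
\]
provided that $\gamma$ is a small constant. After $T$ steps,
$|e|\le N^C2^{-T}\le\frac12e^{-L^4/2}$.

\emph{A copy inside the sample.}
Let $\Omega$ be a partition of $\M$ into $M$ sets of equal $\nu$-measure from
Lemma~\ref{lem:partition}, where $M$ is as large as we wish in terms of $N$. A
point of layer $t$ can end in $\omega\in\Omega$ only if it started in the
deterministic set $\bigcup_{u\in\mathcal N_t}\Theta_u^{-1}\omega$, whose
$\sigma$-measure is at most $C/M$. The starting points are independent, and those
of layer $t$ have total intensity $b_t\sigma$. So the probability that $j$ given
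members of $\Omega$ receive $j$ distinct final points, one each, is at most
$(Cn_1/M)^j$.

In particular, for large $M$ the final points lie in distinct members of $\Omega$
with probability at least $1/2$. Condition on this event, and let $Y\subset\Omega$
be the set of occupied members. Then $|Y|=n_1$ and
$\P(I\subset Y)\le(2Cn_1/M)^{|I|}$. For large $M$, the $N_1$ sample points also lie
in distinct members with high probability, and these form a uniformly random subset
of $\Omega$. Since $n_1\to\infty$ and $N_1/(n_1\log n_1)\to\infty$, this subset
contains a possible value of $Y$ with high probability. Replace each final point of
the corresponding configuration by the sample point in the same member of
$\Omega$. This changes $e$ by at most $N^CM^{-1/m}\le\frac12e^{-L^4/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}
Fix $\eps>0$, sufficiently small in terms of $\eps_0$. We may assume that $l\ge1$.
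The sum of $1/j$ over $l\le j\le\sqrt{lk_*}$ tends to infinity, and
$\sum a_j\le H$. So some $j$ in this range has $ja_j=o(H)$. With
$k_0:=\min(j,k)$,
\begin{equation}\label{eq:k0}
 k_0^{1+1/m}=o(H),\qquad k_0a_{k_0+1}=o(H),\qquad A(k_0)\le(\rmin-\eps_0)H.
\end{equation}
From now on, $l$ is a free index.

\paragraph{Step 1: splitting the cloud.}
Partition $[N]$ into $I_0,I_1,I_2,I_3$ with $|I_1|=|I_2|=|I_3|=N_1$. We shall
select $n_0:=n-2n_1$ points from $I_0$, $n_1$ points from each of $I_1$ and $I_2$,
and none from $I_3$. Apply a perturbation of size $K^{-60}$ on $I_0$, of size
$K^{-20}$ on $I_3$, and none on $I_1\cup I_2$. An index $i$ is said to lie in the
cell containing $x_i^0$.

By Chernoff's bound, with high probability every cell $Q$ contains
$(1+O(L^{-4}))\nu(Q)|I_r|$ indices of $I_r$, for $r=0,1,2,3$. Let $N_Q$ be this
number for $I_0$. Choose integers $n_Q$ with sum $n_0$ and
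$|n_Q-n_0N_Q/|I_0||<1$. Let $\Sfam$ be the family of subsets of $I_0$ having $n_Q$
indices in each cell $Q$. By Stirling's formula, uniformly in $Q$,
\begin{equation}\label{eq:cell-entropy}
 \log\binom{N_Q}{n_Q}=(1+o(1))\nu(Q)H,\qquad \log|\Sfam|=(1+o(1))H .
\end{equation}

Write $\Psi(I):=\sum_{i\in I}\Psi(x_i)$. For $S\in\Sfam$, put
\[
 Y_S:=z+p\Psi(I_0)-\Psi(S),\qquad z:=p\Psi(I_3).
\]
Call a vector \emph{attainable} if it has the form
\[
 w=\Psi(S_1)-p\Psi(I_2)+\Psi(S_2)-p\Psi(I_1),
 \qquad S_r\subset I_r,\quad |S_r|=n_1 .
\]
Then $n\,e_{S\cup S_1\cup S_2}(\phi_j)=(w-Y_S)_j$. It suffices to find
$S\in\Sfam$ and an attainable $w$ such that
\begin{equation}\label{eq:goal}
 |(w-Y_S)_j|\le\eta_j:=\min(\delta,e^{-a_j})\quad(j\le k),
 \qquad\text{where }\delta:=K^{-80}.
\end{equation}

\paragraph{Step 2: a perturbed lattice of attainable vectors.}
Suppose that a positive measure $\sigma$ of mass at most $n$ satisfies
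$\sigma(Q)=(1+O(L^{-4}))\sigma(\M)\nu(Q)$ for every cell. Replacing $f\in E_k$ on
each cell by its $\nu$-average and using Lemma~\ref{lem:bernstein}, we get
\[
 \Bigl|\int f\dd\sigma-\sigma(\M)\int f\dd\nu\Bigr|
 \le Cn\bigl(L^{-4}\|f\|_1+h\|f^\star\|_1\bigr)\le CnL^{-4}\|f\|_1 .
\]
The perturbations have a negligible effect on this bound. So, when the cell counts
are as above, the vectors $p\Psi(I_r)$, $\Psi(S)$ and $Y_S$ all have
$\|\cdot\|_\sharp$-norm $O(n/L^4)$.

Call a $\delta$-cube \emph{covered} if it contains an attainable vector. This
depends only on the points of $I_1\cup I_2$. Consider a deterministic
$\delta$-cube whose center $w$ satisfies $\|w\|_\sharp=O(n/L^4)$. Condition on the
points of $I_2$, and apply Proposition~\ref{prop:reserve} to $I_1$ with target
$p\Psi(I_2)+w/2$. Do the same with the two roles exchanged. A union bound shows
that, uniformly over such cubes,
\begin{equation}\label{eq:covered}
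 \P(\text{the cube is not covered})=o(1).
\end{equation}

In every $\delta$-cube, choose a box with sides $\eta_1,\dots,\eta_k$, which
contains an attainable vector if the cube is covered. The choice depends only on
the points of $I_1\cup I_2$. Let $\T$ be the union of the boxes. It occupies the
fraction
\[
 \theta:=\prod_{j\le k}\frac{\eta_j}\delta\ge e^{-A(0)}
\]
of each $\delta$-cube. We must show that some $Y_S$ lies in the box of a covered
cube.

\paragraph{Step 3: typical subsets.}
Let $\tau:=\exp(-Ck_0^{1/m})$. For $f\in E_{k_0}$ with $\|f\|_2=1$, let $Z_f$ be
the set of points at which all $d$ coordinates of $\nabla f$ have modulus at most
$\tau$. Call $S\in\Sfam$ \emph{typical} if, for every such $f$, fewer than $\eps n$
of the perturbed points $x_i$, $i\in S$, lie in $Z_f$.

Put $\gamma:=\eps/(4e^2)$. By Lemma~\ref{lem:smallness}, we can choose $C$ so that
$\P(x_i\in Z_f)\le\gamma$ for all $f$. Each $Z_f$ is defined by $2d$ inequalities
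that are affine in the coefficients of $f$. These sets therefore have
Vapnik--Chervonenkis dimension $O(k_0)$. By the uniform law of large numbers, with
high probability each $Z_f$ contains at most $2\gamma N$ points of $I_0$. By
Sauer's lemma, they cut out at most $N^{Ck_0}=e^{o(n)}$ subsets of $I_0$. A
uniformly random $S\in\Sfam$ contains a given set $I$ with probability at most
$(2p)^{|I|}$. So the proportion of atypical members of $\Sfam$ is at most
\[
 e^{o(n)}\binom{\lfloor2\gamma N\rfloor}{\lceil\eps n\rceil}(2p)^{\lceil\eps n\rceil}
 \le e^{o(n)}(4e\gamma/\eps)^{\eps n}=o(1).
\]
From now on, fix the points $x_i^0$, $i\in I_0\cup I_3$. By Markov's inequality, we
may assume that their cell counts are as in Step 1 and that the conditional
expected proportion of typical sets is $1-o(1)$. Write $u=(u_i)_{i\in I_0}$.

\paragraph{Step 4: the first moment.}
By \eqref{eq:MZ} and \eqref{eq:DF}, Lemma~\ref{lem:smallball}(i) applies to $z$ as
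a function of $(u_i)_{i\in I_3}$, with $J=[k]$. We may therefore assume that $z$ is
uniform on a fixed cube of side $K^{-40}$ meeting its original range, and
independent of everything else.

The vector $Y_S-z$ varies by at most $K^{-58}$ with $u$. So $Y_S$ lies in a
deterministic box $B_S$, which is a union of $\delta$-cubes and has sides at most
$(1+K^{-17})K^{-40}$. It follows that
\begin{equation}\label{eq:decouple}
 \operatorname{Law}(Y_S,u)\le(1+1/K)\,
 \operatorname{Unif}(B_S)\otimes\operatorname{Law}(u).
\end{equation}
All the $\delta$-cubes of $B_S$ satisfy \eqref{eq:covered}. Let $X'$ be the number
of $S\in\Sfam$ for which $Y_S$ lies in the box of an uncovered cube. By
\eqref{eq:covered} and \eqref{eq:decouple},
\begin{equation}\label{eq:uncovered}
 \E X'=o(\theta|\Sfam|).
\end{equation}

Let $X$ be the number of typical $S\in\Sfam$ with $Y_S\in\T$. We estimate its
moments conditionally on $\T$, and all bounds will be uniform in $\T$. Given $u$,
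the vector $Y_S$ is uniform on a cube of side $K^{40}\delta$. Hence
\begin{equation}\label{eq:first}
 \E X=(1+o(1))\theta|\Sfam| .
\end{equation}

\paragraph{Step 5: the degenerate directions of a pair.}
Fix $S,S'\in\Sfam$, and put
\[
 F(u):=Y_{S'}-Y_S=\Psi(S)-\Psi(S').
\]
Let $\zeta$ be the proportion of cells in which $S$ and $S'$ coincide. We claim
that there is $J\subset[k]$ with
\begin{equation}\label{eq:J}
 s(DF_J(0))\ge1/K,\qquad
 |[l]\setminus J|\le\zeta\bigl((1+4\eps)l+C\bigr)\quad(1\le l\le k).
\end{equation}

In each cell where the two sets differ, let $x_Q=x_i^0$ for some
$i\in S\triangle S'$ in that cell. In the other cells, choose $x_Q$ arbitrarily.
Equip $E_l$ with the norm $\|\nabla f\|_2$. By the third relation in
\eqref{eq:weyl}, the quadratic form
\[
 \mathcal B(f):=\frac1b\sum_{Q:\,S=S'\text{ in }Q}|\nabla f(x_Q)|^2
\]
has trace at most $\zeta((1+\eps)l+C)$ on $E_l$. So
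$\mathcal B(f)\le(1+\eps)^{-1}\|\nabla f\|_2^2$ on a subspace of codimension at
most $r_l:=(1+\eps)\zeta((1+\eps)l+C)$. On this subspace, \eqref{eq:MZ} gives
\[
 \sum_{i\in S\triangle S'}|\nabla f(x_i^0)|^2
 \ge\frac{\eps b}3\|\nabla f\|_2^2\ge\|f\|_2^2 .
\]
By \eqref{eq:DF}, the matrix $DF_{[l]}(0)$ has at least $l-r_l$ singular values
that are at least $1$.

Let $l_0=0$ and $l_{i+1}=\min(k,\lfloor(1+\eps)l_i\rfloor+1)$. This sequence
reaches $k$ in $O(L)$ steps. Start with $J=\emptyset$. At step $i$, use
Lemma~\ref{lem:extend} with $P=N^C$ to enlarge $J$ within $[l_i]$, if necessary,
until $|J|\ge l_i-r_{l_i}$. At the end, $s(DF_J(0))\ge N^{-CL}\ge1/K$. If
$l_i<l\le l_{i+1}$, then $l_{i+1}\le(1+\eps)l$ and
$|[l]\setminus J|\le r_{l_{i+1}}$. This proves \eqref{eq:J}.

\paragraph{Step 6: recovering the low frequencies.}
Suppose now that $|S\setminus S'|\ge\eps n$. Put $J_0:=[k_0]\setminus J$ and
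$K_0:=K^5/\tau$. If $S$ is typical, then \eqref{eq:DF} gives
$s(DF_{[k_0]}(u))\ge\tau/2$. Moreover, $DF_{J\cup J_0}(u)$ has at least $|J|$
singular values that are at least $1/(2K)$. If $|J|>k_0$, use
Lemma~\ref{lem:extend} to enlarge $[k_0]$ to a set of $|J|$ rows within
$J\cup J_0$. Otherwise keep $[k_0]$. In both cases we obtain a set $J'$, depending
on $u$, such that
\[
 J\cap[k_0]\subset J'\subset J,\qquad |J\setminus J'|\le|J_0|,\qquad
 s(DF_{J'\cup J_0}(u))\ge1/K_0 .
\]
There are at most $K^{|J_0|}$ possibilities for $J'$. For each of them, let
$O:=[k]\setminus(J'\cup J_0)$. This set is disjoint from $[k_0]$, and
$|O\cap[l]|\le|[l]\setminus J|$ for $l>k_0$. By partial summation, \eqref{eq:J}
and \eqref{eq:k0},
\[
 \sum_{j\in O}a_j=\sum_{k_0<l\le k}(a_l-a_{l+1})|O\cap[l]|
 \le\zeta\bigl((1+4\eps)A(k_0)+o(H)\bigr).
\]
Also $k-|J'|\le C\zeta k$ and $|J_0|\le C\zeta k_0$. By \eqref{eq:negligible} and
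\eqref{eq:k0},
\[
 K^{|J_0|}K^{C(k-|J'|)}K_0^{C|J_0|}\le e^{\zeta\,o(H)} .
\]
Apply Lemma~\ref{lem:smallball}(ii) to $y+F$, with $J'$ in place of $J$, and sum
over $J'$. Since $\delta/\eta_j\le e^{a_j}$, for every $y\in\R^k$ we obtain
\[
 \P(y+F(u)\in\T,\ S\text{ typical})
 \le(1+1/K)\,\theta\exp\bigl(\zeta(\rmin-\eps_0/2)H\bigr).
\]
Together with \eqref{eq:decouple}, this gives
\begin{equation}\label{eq:pair}
 \P(Y_S\in\T,\ Y_{S'}\in\T,\ S\text{ typical})
 \le(1+1/K)^2\,\theta^2\exp\bigl(\zeta(\rmin-\eps_0/2)H\bigr).
\end{equation}

\paragraph{Step 7: the second moment.}
Two independent uniform members of $\Sfam$ coincide in the cell $Q$ with
probability $\binom{N_Q}{n_Q}^{-1}$, independently over the cells. Recall that
$\nu(Q)\ge\rmin/b$ and $H/b\ge cL^{12}$. By \eqref{eq:cell-entropy}, the average
over all pairs of the exponential in \eqref{eq:pair} is at most
\[
 \prod_Q\left(1+\binom{N_Q}{n_Q}^{-1}e^{(\rmin-\eps_0/2)H/b}\right)
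 \le\bigl(1+e^{-\eps_0H/(3b)}\bigr)^b=1+o(1).
\]
So the pairs with $|S\setminus S'|\ge\eps n$ contribute at most
$(1+o(1))\theta^2|\Sfam|^2$ to $\E X^2$.

For each $S$, the number of $S'$ with $|S\setminus S'|<\eps n$ is at most
\[
 \sum_{i<\eps n}\binom ni\binom Ni\le\exp\bigl(C\eps\log(1/\eps)H\bigr)
 \le e^{\eps_0H/2},
\]
where this $C$ is absolute. These pairs contribute at most $e^{\eps_0H/2}\E X$.
This is $o(\theta^2|\Sfam|^2)$, because $\theta|\Sfam|\ge e^{(\eps_0-o(1))H}$.

Thus $\E X^2\le(1+o(1))(\E X)^2$. By Chebyshev's inequality and \eqref{eq:first},
$X\ge\theta|\Sfam|/2$ with high probability. By \eqref{eq:uncovered},
$X'<\theta|\Sfam|/2$ with high probability. So some $Y_S$ lies in the box of a
covered cube, and \eqref{eq:goal} holds. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}
Apply a perturbation of size $K^{-20}$ to all points. With high probability every
cell contains some $x_i^0$, and we condition on such unperturbed points.

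\paragraph{The first budget.}
For a fixed set $S$, consider
\[
 F(u):=\Bigl(\sum_{i=1}^N(\one_S(i)-p)\phi_j(x_i)\Bigr)_{j\le k}
 =\bigl(n\,e_S(\phi_j)\bigr)_{j\le k}.
\]
Every coefficient has modulus at least $p$. So $s(DF(0))\ge p$, by \eqref{eq:MZ}
and \eqref{eq:DF}. By Lemma~\ref{lem:smallball}(i), $S$ meets the profile with
probability at most $2(2nK^{40})^ke^{-A(0)}=e^{o(H)-A(0)}$. A union bound over the
$e^H$ sets proves the claim when $A(0)\ge(1+\eps_0)H$.

\paragraph{The second budget.}
Suppose that $A(l)\ge(\rmin+\eps_0)H$ and $l/k_*\to\infty$. By the previous
paragraph we may assume that $A(0)\le2H$. Then $l<k$ and, uniformly in $j\ge l$,
\begin{equation}\label{eq:leak}
 a_j\le2H/j=o(j^{1/m}),\qquad L=o(l^{1/m}),\qquad a_l\ge A(l)/k\to\infty .
\end{equation}
Fix $\eps>0$, sufficiently small in terms of $\eps_0$. Fix a small ball $U$ around
a minimum of $\rho$ with $\nu(U)\le(\rmin+\eps)\mu(U)$. Put
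$I:=\{i:x_i^0\in U\}$ and $M:=(1+\eps)\nu(U)N$. With high probability, $|I|\le M$.

We first count the possible intersections $S\cap I$. Finite combinations of
eigenfunctions are dense in $C(\M)$. So there is a fixed such combination $g\ge0$
with $g\ge1$ near $\overline U$ and $\int g\dd\nu\le(1+\eps/2)\nu(U)$. By
\eqref{eq:leak}, $e_S(g)=o(1)$ uniformly over the sets $S$ that meet the profile.
By the law of large numbers, with high probability all these sets satisfy
$|S\cap I|\le pM$. Since $p\le1/2$, any subset of $I$ of size at most $pM$ has
probability at least $e^{-M\mathsf h(p)}$ under independent selection at rate $p$.
The number of such subsets is therefore at most
\begin{equation}\label{eq:count}
 e^{M\mathsf h(p)}\le\exp\bigl((1+\eps)(\rmin+\eps)\mu(U)H+o(H)\bigr).
\end{equation}

Next we find constraints that involve only $S\cap I$. Put $l_0=l$ and
$l_{i+1}=\lceil(1+\eps)l_i\rceil$. For each band $(l_i,l_{i+1}]$ contained in
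$[k]$, take the functions of Lemma~\ref{lem:concentrated}. Together they form an
orthonormal family $\mathcal F\subset E_k$. Define
\[
 F_f(u):=\sum_{i\in I}(\one_S(i)-p)f(x_i),\qquad f\in\mathcal F .
\]
For indices outside $I$, both the unperturbed and the perturbed point lie outside
$U'$. If $S$ meets the profile and $f$ comes from the band $(l_i,l_{i+1}]$, then
\eqref{eq:leak} gives
\begin{equation}\label{eq:local}
 |F_f(u)|\le n\sqrt k\,e^{-a_{l_{i+1}}}+N\exp(-cl_i^{1/m})
 \le2N^2e^{-a_{l_{i+1}}} .
\end{equation}
For $f\in\operatorname{span}\mathcal F$ with $\|f\|_2=1$, the indices outside $I$
contribute $o(1)$ to $\sum_i|\nabla f(x_i^0)|^2$. Hence $s(DF(0))\ge p/2$, by
\eqref{eq:MZ} and \eqref{eq:DF}. By Lemma~\ref{lem:smallball}(i), for a fixed value
of $S\cap I$, all the inequalities \eqref{eq:local} hold with probability at most
\begin{equation}\label{eq:local-prob}
 \exp\Bigl(o(H)-(1-\eps)\mu(U)\sum_{i\ge0}(l_{i+1}-l_i)a_{l_{i+1}}\Bigr).
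\end{equation}
Each band is at most $1+2\eps$ times as long as the preceding one, and the profile
is nonincreasing. Also $(l_1-l)a_l\le4\eps H$. Therefore
\[
 \sum_{i\ge0}(l_{i+1}-l_i)a_{l_{i+1}}\ge\frac{A(l_1)}{1+2\eps}
 \ge\frac{\rmin+\eps_0-4\eps}{1+2\eps}\,H .
\]
For small $\eps$, the product of \eqref{eq:count} and \eqref{eq:local-prob} is at
most $\exp(-\eps_0\mu(U)H/2)$, which tends to zero. \qed

\section{Proofs from Section \ref{sec:appl}}\label{app:appl}

\subsection{Proof of Corollary \ref{cor:design}}
The supremum in the definition of $D_k$ is $(\sum_{j\le k}e_S(\phi_j)^2)^{1/2}$.
This differs from $\max_{j\le k}|e_S(\phi_j)|$ by a factor of at most
$\sqrt k=e^{o(H/k)}$. Apply Theorem~\ref{thm:main} to the constant profile
$a_j=\alpha H/k$, for fixed $\alpha>0$.

With high probability, this profile cannot be met if $\alpha>1$. It can be met if
$\alpha<\rmin$, by part (a) with $l=0$. If $k/k_*\to0$, part (a) with $l=k$ shows
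that it can be met for every $\alpha<1$. If $k/k_*\to\infty$, part (b) with
$l=\lfloor\sqrt{kk_*}\rfloor$ shows that it cannot be met for any $\alpha>\rmin$.
\qed

\subsection{Proofs of Theorems \ref{thm:kernel} and \ref{thm:adapt}}
\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Write $\tau_i=\tau_{\beta_i,t_i}(\alpha_i)$, and define
\[
 a_j^{(i)}:=\bigl(\tau_i-t_i\lambda_j^{\beta_i/2}\bigr)_+,\qquad
 k_i:=\#\{j\ge1:a_j^{(i)}>0\}.
\]
By \eqref{eq:weyl} and \eqref{eq:tau}, $k_i\asymp H^{m/(m+\beta_i)}$ and
\[
 \sum_{j\ge1}a_j^{(i)}
 =\int_0^{\tau_i}\#\{j\ge1:t_i\lambda_j^{\beta_i/2}<y\}\dd y
 \sim\frac{\beta_i}{m+\beta_i}\,c_\M\,t_i^{-m/\beta_i}\tau_i^{1+m/\beta_i}
 =\alpha_iH .
\]
Let $a_j:=\max_ia_j^{(i)}$ for $j\le k:=\max_ik_i$. Since $n\ge N^{c_0}$ and
$H\le n\log N$, condition \eqref{eq:range} holds.

All but $o(H)$ of the sum $\sum_ja_j^{(i)}$ comes from the range
$k_i/\log H\le j\le k_i$. These ranges are disjoint for large $N$, since the
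$\beta_i$ are distinct. Hence $A(0)\sim H\sum_i\alpha_i$. If no $\beta_i$ equals
$1$, then for both $l=\lfloor k_*/\log H\rfloor$ and $l=\lfloor k_*\log H\rfloor$,
\[
 A(l)=\Bigl(\sum_{i:\,\beta_i<1}\alpha_i+o(1)\Bigr)H .
\]
If $\rho\equiv1$, we use $l=0$ in part (a) and only the first budget in part (b).
By Theorem~\ref{thm:main}, with high probability the profile can be met if
\eqref{eq:region} holds, and cannot be met if either inequality is strictly
reversed.

It remains to compare the profile with the discrepancies. By duality,
\[
 D_{\beta,t}(S)^2=\sum_{j\ge1}e^{-2t\lambda_j^{\beta/2}}e_S(\phi_j)^2 .
\]
If $D_{\beta_i,t_i}(S)\le e^{-\tau_i}$ for all $i$, then $S$ meets the profile.
This proves the negative assertion. Conversely, suppose that $S$ meets the profile.
Since $\|\phi_j\|_\infty^2\le Cj$ by \eqref{eq:weyl},
\[
 D_{\beta_i,t_i}(S)^2\le k_ie^{-2\tau_i}
 +C\sum_{j>k_i}j\,e^{-2t_i\lambda_j^{\beta_i/2}}\le e^{-(2-o(1))\tau_i}.
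\]
Applying this with slightly larger $\alpha_i$, still satisfying
\eqref{eq:region}, proves the positive assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
The first assertion is the case $r=1$ of Theorem~\ref{thm:adapt}, applied with
$\alpha_1$ on either side of $\alpha_*$. A deterministic choice of $S$ then gives
the upper bound for the root mean square error.

For the lower bound, fix $\alpha_1>\alpha_*$ and use the notation of the preceding
proof. The functions $f_j:=e^{-t\lambda_j^{\beta/2}}\phi_j$ satisfy
$\|f_j\|_{\beta,t}=1$. With high probability no set meets the profile, so every $S$
has $\sum_{j\le k_1}e_S(f_j)^2\ge e^{-2\tau_1}$. Every sampler therefore satisfies
\[
 \max_{j\le k_1}\E[e_S(f_j)^2\mid\X]\ge k_1^{-1}e^{-2\tau_1}
 =e^{-(2+o(1))\tau_1}.
\]
Letting $\alpha_1$ decrease to $\alpha_*$ completes the proof.
\end{proof}

\end{document}
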